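\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ox}{\bar x}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp second-order necessary conditions for $C^1$-smooth problems and a nonsmooth S-lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a local minimum of a $C^2$-smooth function on a polyhedral convex set, one matrix, the Hessian, is nonnegative on the whole critical cone. We determine what remains of this fact for $C^1$-smooth functions. For every set $S$ of critical directions, we find the exact order of smoothness which guarantees that a single subhessian, taken near the minimum, is nonnegative on $S$ up to an arbitrarily small error. This order is the least degree of a nonzero, nonnegative homogeneous function that is supported in the critical cone and convex along $S$. For two directions at Hilbert distance $d$, the critical H\"older exponent of the gradient is $\tanh(d/4)$. For a Lorentz cone narrowed by a factor $\rho$, it is $\rho$. For Lipschitz gradients, the generalized Hessian can always be chosen independently of the direction if and only if the critical cone is a subspace or a Lorentz cone modulo its lineality space. Three explicit examples illustrate the sharpness of the results.
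\end{abstract}

\section{Introduction}

Second-order necessary conditions are among the basic tools of nonlinear programming; see, e.g., \cite{BS,RW}. Their simplest form concerns a $C^2$-smooth function $f$ with a local minimum $\ox$ on a polyhedral convex set. It says that the Hessian $\nabla^2f(\ox)$ is nonnegative on the cone $K$ of critical directions. One and the same matrix serves all of $K$.

\medskip
When $f$ is only $C^{1,1}$-smooth, that is, $\nabla f$ is locally Lipschitz, the Hessian has to be replaced by a set. Hiriart-Urruty \textit{et al.}~\cite{HSN} showed that, for each critical direction $v$, some matrix $A$ in their generalized Hessian satisfies $\ip{Av}{v}\ge0$. Later versions use second-order subdifferentials \cite{AT,HT,HJT}, and the unconstrained condition has become a target for algorithms~\cite{GS}. In these results the matrix, or the second-order subgradient, is chosen after the direction. So they test $f$ on one line at a time and give no common quadratic model for different directions.

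\medskip
Much less is known for $C^1$-smooth functions. Chieu \textit{et al.}~\cite{CLY} proved that the Fr\'echet second-order subdifferential is positive semidefinite at an unconstrained minimum where $\nabla f$ is calm. Khanh \textit{et al.}~\cite{KKMP} obtained a counterpart for prox-regular functions. An and Yen~\cite{AY} treated generalized polyhedral constraints, again under calmness, for the two-sided directions $v\in K\cap(-K)$; see also~\cite{AXY}. They pointed out that this falls short of a full extension of the $C^2$ theorem. Moreover, the Fr\'echet second-order subdifferential can be empty even for $C^{1,1}$-smooth functions~\cite{HJT}, and then these conditions say nothing.

\medskip
The work~\cite{AY} leads to the problem studied here. On which sets of critical directions must a single second-order object of a $C^1$-smooth function be nonnegative, and what roles do calmness and two-sided directions really play? As second-order objects we use subhessians at points near $\ox$, in the spirit of Ioffe and Penot~\cite{IP}. They exist on a dense set of points, and our conditions assert existence, so they are never vacuous. For $C^{1,1}$-smooth functions they produce elements of the generalized Hessian. Other relations between these two notions are studied in~\cite{BDS}.

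\medskip
We solve this problem in finite dimensions. Theorem~\ref{main} attaches to each $S\subset K$ an exponent $p(K,S)$, which depends only on the geometry of $K$ and $S$. It shows that one subhessian serves all of $S$, for every objective function with order of smoothness $p\in[1,2]$, if and only if $p\ge p(K,S)$. We then compute the exponent in the basic cases, with the following consequences.
\begin{itemize}
\item For arbitrary $C^1$-smooth functions, one subhessian serves all two-sided directions and one further ray, without calmness. Nothing more is possible.
\item If $\nabla f$ is H\"older continuous with exponent $\beta$, then two directions at Hilbert distance $d$ in $K$ are served together when $\beta>\tanh(d/4)$, and in general not when $\beta<\tanh(d/4)$.
\item If $K$ is a Lorentz cone, the critical H\"older exponent for the cone narrowed by the factor $\rho$ is exactly $\rho$, in every dimension. This is a nonsmooth counterpart of the S-lemma~\cite{PT}.
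\item For $C^{1,1}$-smooth functions, the quantifiers in the condition of~\cite{HSN} can always be interchanged if and only if $K$ is a subspace or a Lorentz cone modulo $K\cap(-K)$. For a polyhedral cone, this means that its dimension modulo $K\cap(-K)$ is at most two.
\end{itemize}

Several of our tools come from other fields. The positive results use a comparison argument of Phragm\'en--Lindel\"of type. The comparison function for Lorentz cones is, up to sign and scaling, Burkholder's function from the theory of martingale transforms~\cite{Bur}, and our lower bound for two directions imitates his extremal martingales. Convexity along a prescribed set of directions is studied in~\cite{MP}. The general counterexample is built from the homogeneous solutions of Armstrong \textit{et al.}~\cite{ASS}. The expression $\tanh(d/4)$ is familiar as Birkhoff's contraction ratio~\cite{Bir}.

\medskip
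Section~2 collects definitions and auxiliary facts. Section~3 contains the general theorem and the computation of the exponents. Section~4 deals with Lipschitz gradients, generalized Hessians, and second-order subdifferentials.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $t_+$ for $\max\{t,0\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Homogeneity always means positive homogeneity. The following consequence of compactness will be used several times: if $\varphi$ and $\chi\ge0$ are continuous on a compact set and $\varphi>0$ wherever $\chi=0$, then $\varphi+M\chi>0$ for all large $M$.

\subsection{Critical cones}

Throughout, we fix a closed convex set $C\subset\R^n$, a point $\ox\in C$, and a vector $y$ such that $-y$ belongs to the normal cone $N_C(\ox)$. We study the problem
\[
\min\{f(x)\mid x\in C\}. \tag{P}
\]
A function $f$ is called \textit{admissible} if it is $C^1$-smooth near $\ox$, $\nabla f(\ox)=y$, and $\ox$ is a local minimum of (P). All admissible functions have the same \textit{critical cone}
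\[
K=\{v\in T_C(\ox)\mid \ip yv=0\},
\]
where $T_C(\ox)$ is the tangent cone. We assume that
\begin{equation}\label{flat}
\ox+v\in C\quad\text{for all sufficiently small } v\in K.
\end{equation}
This holds if $C$ is polyhedral, or if $C$ is any closed convex cone and $\ox=0$. Curved constraints are discussed in Remark~\ref{curved}.

The \textit{lineality space} of $K$ is $\lin K=K\cap(-K)$. The number $\dim\spn K-\dim\lin K$ is called the \textit{defect} of $K$. For linear constraints whose active gradients are linearly independent, it is the number of active inequalities with zero multiplier.

\begin{definition}\label{lorentz}
Let $W\subset\R^n$ be a subspace with linear coordinates $x=(x_0,x',x'')\in\R\times\R^k\times\R^l$, where $k,l\ge0$. For $0\le\rho\le1$, put
\[
E_\rho=\{x\in W\mid x_0\ge0,\ |x'|\le\rho x_0\}.
\]
A cone is \textit{Lorentzian} if it is a subspace or equals $E_1$ for some choice of $W$ and of the coordinates.
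\end{definition}

Every closed convex cone of defect at most two is Lorentzian. A polyhedral cone of larger defect is not.

\begin{definition}(See~\cite{Bir})
For $v,w\in K\setminus\lin K$, let $\mu(v,w)=\max\{t\ge0\mid v-tw\in K\}$. The \textit{Hilbert distance} between $v$ and $w$ is
\[
d_K(v,w)=-\log\big(\mu(v,w)\mu(w,v)\big)\in[0,\infty].
\]
\end{definition}

This distance vanishes exactly when $v$ is a positive multiple of $w$ modulo $\lin K$. Otherwise $v$ and $w$ are linearly independent modulo $\lin K$. We set $\tanh\infty=1$.

\subsection{Generalized second-order derivatives}

\begin{definition}(See~\cite{CIL,IP})
A symmetric matrix $A$ is a \textit{subhessian} of a $C^1$-smooth function $f$ at $x$ if
\[
f(x+u)\ge f(x)+\ip{\nabla f(x)}u+\tfrac12\ip{Au}u+o(|u|^2)\quad\text{as }u\to0 .
\]
\end{definition}

If $\psi$ is $C^2$-smooth and $f-\psi$ has a local minimum at $x$, then $\nabla^2\psi(x)$ is a subhessian of $f$ at $x$. If, near $x$, the function $f$ is the sum of a $C^2$-smooth function $g$ and a concave function, then every subhessian $A$ of $f$ at $x$ satisfies $A\preceq\nabla^2g(x)$.

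Now let $f$ be $C^{1,1}$-smooth. We denote by $\overline\nabla^2f(\ox)$ the nonempty compact set of all limits of $\nabla^2f(x_j)$, where $x_j\to\ox$ and $\nabla f$ is differentiable at $x_j$. Its convex hull is the \textit{generalized Hessian} of~\cite{HSN}. The \textit{Fr\'echet} and \textit{limiting second-order subdifferentials} are given by
\[
\widehat\partial^2f(x)(v)=\widehat\partial\ip v{\nabla f}(x),\qquad
\partial^2f(x)(v)=\partial\ip v{\nabla f}(x),
\]
where $\widehat\partial$ and $\partial$ are the Fr\'echet and limiting subdifferentials; see~\cite{KKMP,Mor}. In particular,
\begin{equation}\label{selection}
Av\in\partial^2f(\ox)(v)\quad\text{for all }A\in\overline\nabla^2f(\ox)\text{ and }v\in\R^n.
\end{equation}

\subsection{Auxiliary results}

The first lemma turns subhessians into Hessians.

\begin{lemma}\label{jensen}
Let $f$ be $C^{1,1}$-smooth near $x$, let $A$ be a subhessian of $f$ at $x$, and let $\varepsilon>0$. Every neighborhood of $x$ contains a point $z$ at which $\nabla f$ is differentiable and $\nabla^2f(z)\succeq A-\varepsilon I$.
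\end{lemma}

\begin{proof}
The function $u\mapsto f(x+u)-\ip{\nabla f(x)}u-\frac12\ip{(A-\varepsilon I)u}u$ is semiconcave and has a strict local minimum at $0$. By Jensen's lemma \cite[Lemma~A.3]{CIL}, in any ball about $0$ the points where some linear perturbation of this function has a local minimum form a set of positive measure. By Rademacher's theorem, $\nabla f$ is differentiable at $z=x+u$ for one of these points $u$.
\end{proof}

Next, we recall a known existence theorem. A real function $F$ of symmetric matrices is \textit{uniformly elliptic} if there are $\Lambda\ge\lambda>0$ such that $\lambda\tr B\le F(A+B)-F(A)\le\Lambda\tr B$ whenever $B\succeq0$.

\begin{proposition}\label{pde}
{\rm(See \cite{ASS} for existence and \cite[Chapter~6]{CC} for the Evans--Krylov regularity)}
Let $F$ be uniformly elliptic, concave, and homogeneous of degree one. Let $\omega$ be a nonempty connected open subset of the unit sphere of $\R^m$, $m\ge2$, which has smooth boundary and is not dense. Let $\Gamma$ be the open cone generated by $\omega$. Then there exist $\alpha>0$ and $u\in C(\overline\Gamma)\cap C^2(\Gamma)$, homogeneous of degree $\alpha$, such that $u>0$ and $F(\nabla^2u)=0$ in $\Gamma$, and $u=0$ on the boundary of $\Gamma$.
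\end{proposition}

The last lemma of this section produces admissible functions from functions on a subspace. Put $\mathcal N=N_C(\ox)\cup\{y\}$. Then
\begin{equation}\label{separate}
K=\{v\mid \ip av\le0\ \text{ for all }a\in\mathcal N\}.
\end{equation}

\begin{lemma}\label{extension}
Let $P$ be the orthogonal projection onto a subspace $V$, and let $1<r\le2$. Suppose that $g:V\to\R$ is $C^1$-smooth, homogeneous of degree $r$, and positive on $(K\cap V)\setminus\{0\}$. Then there are $M>0$ and finitely many $a_j\in\mathcal N$ such that
\begin{equation}\label{extended}
f(\ox+x)=\ip yx+g(Px)+2M\sum_j|\ip{a_j}{x-Px}|^r
\end{equation}
defines an admissible function. The restriction to $V$ of any subhessian of $f$ at $\ox+x$ is a subhessian of $g$ at $Px$.
\end{lemma}

\begin{proof}
The unit vectors $u\in V$ with $g(u)\le0$ form a compact set disjoint from $K$. By \eqref{separate}, this set is covered by finitely many half-spaces $\{\ip{a_j}\cdot>0\}$ with $a_j\in\mathcal N$. Hence $g(u)\ge-M\sum_j\ip{a_j}u_+^r$ on $V$ for some $M$. If $\ox+x\in C$, then $0\le\ip{a_j}x_+\le\ip yx$, and so
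\[
\ip{a_j}{Px}_+^r\le2\ip yx^r+2|\ip{a_j}{x-Px}|^r .
\]
Thus $f(\ox+x)\ge\ip yx-M'\ip yx^r$ for a constant $M'$. As $r>1$, the right-hand side is nonnegative for small $x$. Clearly, $f(\ox)=0$ and $\nabla f(\ox)=y$. The last assertion holds because the sum in \eqref{extended} is constant on every translate of $V$.
\end{proof}

\section{Problems with a continuous gradient}

For a set $S\subset K$, consider the following condition on an admissible function $f$:
\begin{description}
\item[$({\rm c}_S)$] for every $\varepsilon>0$ there are a point $x$ with $|x-\ox|<\varepsilon$ and a subhessian $A$ of $f$ at $x$ such that $\ip{Av}v\ge-\varepsilon|v|^2$ for all $v\in S$.
\end{description}
It passes from $S$ to its subsets. If $f$ is $C^2$-smooth, then $({\rm c}_K)$ says exactly that $\nabla^2f(\ox)$ is nonnegative on $K$, which is condition (c2) of~\cite{AY}.

\medskip
\noindent{\sc Question 1:} \textit{How smooth must an admissible function be for $({\rm c}_S)$ to be guaranteed?}

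\medskip
We measure smoothness by the remainder $R_f(x)=f(\ox+x)-f(\ox)-\ip yx$. For $1\le p\le2$, let $\F_p$ be the class of admissible functions such that, as $x\to0$,
\[
R_f(x)=o(|x|^p)\ \text{ if }p<2,\qquad R_f(x)=o\big(|x|^2\log(1/|x|)\big)\ \text{ if }p=2.
\]
These classes decrease as $p$ grows, and $\F_1$ contains all admissible functions. An admissible function whose gradient is H\"older continuous with exponent $\beta$ lies in $\F_p$ for all $p<1+\beta$. It lies in $\F_2$ if its gradient is \textit{calm} at $\ox$, that is, $|\nabla f(x)-\nabla f(\ox)|=O(|x-\ox|)$.

\begin{definition}
Let $S\subset K$ contain a nonzero vector, and let $V=\spn S$. A function on $V$ is \textit{$S$-convex} if it is convex on every line parallel to a nonzero vector of $S$. A \textit{barrier of degree} $p\ge1$ is a continuous $S$-convex function $b:V\to[0,\infty)$ which is homogeneous of degree $p$, vanishes on $V\setminus K$, and is not identically zero. The \textit{critical exponent} $p(K,S)\in[1,\infty]$ is the infimum of the degrees of barriers.
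\end{definition}

\begin{lemma}\label{barriers}
Every locally bounded $S$-convex function on $V$ is locally Lipschitz. A barrier of degree $p$ exists if and only if $p\ge p(K,S)$.
\end{lemma}

\begin{proof}
Choose a basis of $V$ in $S$. A convex function which is bounded on an interval has bounded slopes on a smaller interval. Applied along the basis directions, this proves the first assertion, with constants depending only on the basis and the bounds. In particular, barriers of bounded degree with maximum $1$ on the unit sphere are uniformly Lipschitz on bounded sets. By the Arzel\`a--Ascoli theorem, the infimum $p(K,S)$ is attained when it is finite. Finally, if $b$ is a barrier, then so is $b^s$ for every $s\ge1$.
\end{proof}

The next theorem answers Question~1.

\begin{theorem}\label{main}
Let $S\subset K$ contain a nonzero vector, and let $1\le p\le2$. Condition $({\rm c}_S)$ holds for every $f\in\F_p$ if and only if $p\ge p(K,S)$.

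If $p<p(K,S)$, it fails for an admissible function whose gradient is H\"older continuous with an exponent greater than $p-1$ when $p<2$, and Lipschitz continuous when $p=2$.
\end{theorem}

\begin{proof}
Let $V=\spn S$, let $P$ be the orthogonal projection onto $V$, and put $K_V=K\cap V$. Interiors and boundaries are taken in $V$. Since $S\subset K_V$, the cone $K_V$ has nonempty interior.

\smallskip
\textit{Sufficiency.} Let $f\in\F_p$, and let $b$ be a barrier of degree $p$. Fix $\eta>0$. By \eqref{flat}, there is $\delta\in(0,\eta)$ such that $R_f\ge0$ on $D=\{x\in K_V\mid |x|\le\delta\}$. Put $\Phi=R_f+\eta|\cdot|^2$ and
\[
b_0(x)=\begin{cases}\gamma\, b(x)&\text{if }p<2,\\ \eta\, b(x)\log(\delta/|x|)&\text{if }p=2,\end{cases}
\]
with $b_0(0)=0$. Here $\gamma>0$ is so small that $\gamma b<\eta\delta^2$ on the sphere $|x|=\delta$. In both cases $b_0$ is continuous and vanishes outside $K_V$, and $\Phi-b_0>0$ at the points of $D$ with $|x|=\delta$. If $b(x^*)>0$, the definition of $\F_p$ shows that $\Phi-b_0<0$ at $tx^*\in D$ for small $t>0$.

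We claim that $b_0+c\eta|\cdot|^2$ is $S$-convex in the ball $|x|<\delta$, with a constant $c\ge0$ depending only on $b$. Only the case $p=2$ needs an argument. Write $L=\log(\delta/|x|)$ and differentiate along a line with unit direction parallel to a vector of $S$. Then $b''$ is a nonnegative measure, while $b=O(|x|^2)$ and $b'=O(|x|)$ by Lemma~\ref{barriers} and homogeneity. Also $L\ge0$, $|L'|\le|x|^{-1}$, and $|L''|\le|x|^{-2}$. Hence
\[
(bL)''=b''L+2b'L'+bL''\ge-2c
\]
away from the origin. The origin contributes no mass, since $(bL)'\to0$ there. This proves the claim.

Let $b_k$ be the convolution of $b_0$ with a smooth probability density supported in $\{z\in K_V\mid|z|\le1/k\}$. As $K_V+K_V=K_V$, the smooth function $b_k$ vanishes outside $K_V$, hence on its boundary. Moreover, $b_k\to b_0$ uniformly on $D$. So, for large $k$, the function $\Phi-b_k$ is nonnegative at the boundary points of $K_V$ in $D$, positive in a fixed shell $\{x\in D\mid\delta'\le|x|\le\delta\}$ with $\delta'<\delta$, and negative somewhere in $D$. It therefore attains its minimum over $D$ at an interior point $x^0$ with $|x^0|<\delta'$.

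Take $k$ so large that also $1/k<\delta-\delta'$, and put $\psi=b_k-\eta|\cdot|^2-|\cdot-x^0|^4$. Then $R_f-\psi$ has a strict local minimum on $V$ at $x^0$. Convolution preserves $S$-convexity, so
\[
\ip{\nabla^2\psi(x^0)v}v\ge-2(c+1)\eta|v|^2\quad\text{for all }v\in S.
\]
As $j\to\infty$, the function $R_f(x)-\psi(Px)+j|x-Px|^2$ has local minimizers $x^j\to x^0$ in $\R^n$. The Hessian of $\psi(Px)-j|x-Px|^2$ at $x^j$ is a subhessian of $f$ at $\ox+x^j$, and its restriction to $V$ is $\nabla^2\psi(Px^j)$. Since $\eta$ was arbitrary, $({\rm c}_S)$ follows.

\smallskip
\textit{Necessity.} Suppose that $p<p(K,S)$. Then $K_V\ne V$, as otherwise $|\cdot|$ is a barrier of degree one. Also $\dim V\ge2$, as otherwise the positive part of a linear function is such a barrier. Choose a basis $\{v_i\}\subset S$ of $V$. For symmetric operators $A$ on $V$, set
\[
m(A)=\inf_{v\in S\setminus\{0\}}\frac{\ip{Av}v}{|v|^2},\qquad
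F_k(A)=m(A)+\frac1k\sum_i\ip{Av_i}{v_i}.
\]
Each $F_k$ is uniformly elliptic, concave, and homogeneous of degree one. Furthermore, $F_k(A)<0$ implies $m(A)<0$.

The intersection $\Sigma$ of $K_V$ with the unit sphere is connected and lies in a closed hemisphere. For large $k$, choose a connected open neighborhood $\omega_k$ of $\Sigma$ in the sphere of $V$, with smooth boundary, all of whose points are within distance $1/k$ of $\Sigma$. Proposition~\ref{pde} gives a solution $u_k$ of $F_k(\nabla^2u_k)=0$, of some degree $\alpha_k>0$, in the cone $\Gamma_k$ generated by $\omega_k$. Extend $u_k$ by zero and normalize its maximum on the unit sphere to be $1$.

\smallskip
\textit{Step 1: $\alpha_k>p$ for some $k$.} If not, we may assume that $\alpha_k\to\alpha\in[0,p]$. Put
\[
b(x)=\limsup_{k\to\infty,\ z\to x}u_k(z).
\]
This function is nonnegative, upper semicontinuous, locally bounded, and homogeneous of degree $\alpha$. It vanishes outside $K_V$ and equals $1$ at some unit vector.

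If $\psi$ is $C^2$-smooth and $u_k-\psi$ has a local maximum at $x$, then $F_k(\nabla^2\psi(x))\ge0$. For $x\in\Gamma_k$, this follows from the equation. At any other point $u_k$ attains its minimum, so that $\nabla^2\psi(x)\succeq0$. Since $F_k\to m$ locally uniformly, the stability of viscosity subsolutions under upper limits \cite[Section~6]{CIL} yields
\begin{equation}\label{viscosity}
m(\nabla^2\psi(x))\ge0\quad\text{whenever }b-\psi\text{ has a local maximum at }x.
\end{equation}

It follows that $b$ is $S$-convex. Indeed, suppose that $b$ is not convex on a line $\ell$ parallel to $v\in S\setminus\{0\}$. Then there are a segment of $\ell$ and a strictly concave quadratic function $q$ on $\ell$ such that the maximum of $b-q$ over the segment exceeds its values at the endpoints. Extend $q$ to $V$ by orthogonal projection onto $\ell$, and put $\psi=q+j\operatorname{dist}(\cdot,\ell)^2$. For large $j$, upper semicontinuity shows that the maximum of $b-\psi$ over a closed cylinder about the segment is attained at an interior point. As $\ip{\nabla^2\psi\,v}v<0$, this contradicts \eqref{viscosity}.

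If $\alpha<1$, then $b$ grows sublinearly. It is then constant on all lines parallel to the $v_i$, hence constant, which is false. So $1\le\alpha\le p$, and $b$ is a barrier by Lemma~\ref{barriers}. This contradicts $p<p(K,S)$.

\smallskip
\textit{Step 2: construction of the objective function.} Fix $k$ with $\alpha_k>p$, and write $u=u_k$. Choose $r\in(p,\min\{\alpha_k,2\})$ if $p<2$, and $r=2$ if $p=2$. Put $\theta=r/\alpha_k<1$ and $g_0=u^\theta$. In $\Gamma_k$ we have
\[
\nabla^2g_0=\theta u^{\theta-1}\big(\nabla^2u-(1-\theta)u^{-1}\nabla u\,\nabla u^T\big),
\]
and $\nabla u\ne0$ by Euler's identity. Uniform ellipticity gives $F_k(\nabla^2g_0)<0$, so $m(\nabla^2g_0)<0$ in $\Gamma_k$.

Let $U\subset\omega_k$ be a compact neighborhood of $\Sigma$ in the sphere. Multiply $g_0$ by a smooth cutoff function of $x/|x|$ which equals $1$ near $U$ and has support in $\omega_k$. The product $g_1$ is homogeneous of degree $r$ and $C^2$-smooth on $V\setminus\{0\}$. Since $K_V\ne V$, we may assume that $-v_1\notin K$. By \eqref{separate} and compactness, finitely many half-spaces $\{\ip{a_j}\cdot>0\}$ with $a_j\in\mathcal N$ cover the vector $-v_1$ and all unit vectors of $V$ outside $U$. For large $M$, put
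\[
g(x)=g_1(x)-M\sum_j\ip{a_j}x_+^r\qquad(x\in V).
\]
This function is positive on $K_V\setminus\{0\}$, and its gradient is H\"older continuous with exponent $r-1$.

Let $A$ be a subhessian of $g$ at a unit vector $x$. If $x\in U$, then $A\preceq\nabla^2g_0(x)$. If $x\notin U$, choose $j$ with $\ip{a_j}x>0$, and then $i$ with $\ip{a_j}{v_i}\ne0$. Since $r\le2$,
\[
\ip{Av_i}{v_i}\le\ip{\nabla^2g_1(x)v_i}{v_i}-Mr(r-1)|a_j|^{r-2}\ip{a_j}{v_i}^2 .
\]
Hence, for large $M$, there is $\kappa>0$ such that $m(A)\le-\kappa$ for all subhessians at unit vectors. By homogeneity, the same bound holds at all $x$ with $0<|x|\le1$.

For large $M$ we also have $g(-v_1)\le-1$. So $g$ has no subhessian at $0$ if $r<2$, while for $r=2$ every subhessian $A$ at $0$ satisfies $\ip{Av_1}{v_1}\le-2$. Now Lemma~\ref{extension} gives an admissible function $f$ violating $({\rm c}_S)$. Its gradient is H\"older continuous with exponent $r-1$, and therefore $f\in\F_p$.
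\end{proof}

Theorem~\ref{main} reduces the optimality condition to a question about $K$ and $S$ alone. We first settle this question for the cones of Definition~\ref{lorentz}.

\begin{theorem}[Nonsmooth S-lemma]\label{slemma}
Suppose that $E_1\subset K$, and let $0\le\rho\le1$. Then every $f\in\F_{1+\rho}$ satisfies $({\rm c}_S)$ with $S=E_\rho$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to find a barrier of degree $1+\rho$. For $\rho=0$, take $(x_0)_+$. For $\rho>0$, put $r=|x'|$ and $s=\rho x_0+r$, and consider Burkholder's function
\begin{equation}\label{burkholder}
b(x)=s^\rho(x_0-r)\quad\text{on }E_1,
\end{equation}
extended by zero to $W$. Using $\rho(x_0-r)=s-(1+\rho)r$, we obtain, for $0<r<x_0$,
\begin{align*}
b_r&=-(1+\rho)rs^{\rho-1}, & b_{rr}&=-(1+\rho)s^{\rho-1}+(1-\rho^2)rs^{\rho-2},\\
b_{x_0r}&=\rho(1-\rho^2)rs^{\rho-2}, & b_{x_0x_0}&=\rho^2(1+\rho)s^{\rho-1}+\rho^2(1-\rho^2)rs^{\rho-2}.
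\end{align*}
The second derivative in a unit direction of $\R^k$ orthogonal to $x'$ equals $b_r/r$. Hence the second derivative of $b$ at $x$ in a direction $v=(v_0,v',v'')$ is
\begin{equation}\label{hessian}
(1+\rho)s^{\rho-1}\big(\rho^2v_0^2-|v'|^2\big)+(1-\rho^2)\,rs^{\rho-2}\Big(\rho v_0+\frac{\ip{x'}{v'}}r\Big)^2 .
\end{equation}
The first and second derivatives extend continuously to the points with $r=0<x_0$, and \eqref{hessian} is nonnegative for $v\in E_\rho$. Thus, on a line parallel to $v\in E_\rho$, the function $b$ is continuous, nonnegative, and convex on the interval where it is positive. It is therefore convex on the whole line.
\end{proof}

For two directions in an arbitrary critical cone, the exponent can be computed exactly.

\begin{theorem}\label{pairs}
Let $v_1,v_2\in K\setminus\lin K$, let $\{v_1,v_2\}\subset S\subset\lin K+\R_+v_1+\R_+v_2$, and let $1\le p\le2$. Condition $({\rm c}_S)$ holds for every $f\in\F_p$ if and only if
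\[
p\ge1+\tanh\frac{d_K(v_1,v_2)}4 .
\]
\end{theorem}

\begin{proof}
Write $d=d_K(v_1,v_2)$ and $\rho=\tanh(d/4)$. For the sufficiency, by Theorem~\ref{slemma} it is enough to find coordinates in which $S\subset E_\rho$ and $E_1\subset K$. In every case the variable $x''$ runs through $\lin K$.

If $d=0$, take $E_0=E_1=\lin K+\R_+v_1$. If $d=\infty$, take $E_1=\lin K+\R_+v_1+\R_+v_2$. If $0<d<\infty$, rescale $v_1$ so that $\mu(v_1,v_2)=\mu(v_2,v_1)=c$, where $c=e^{-d/2}$. Then $\rho=(1-c)/(1+c)$. Use the coordinate vectors
\[
e_0=\frac{1-c}2(v_1+v_2),\qquad e_1=\frac{1+c}2(v_1-v_2).
\]
The vectors $e_0+e_1=v_1-cv_2$ and $e_0-e_1=v_2-cv_1$ lie in $K$, while $v_1$ and $v_2$ are positive multiples of $e_0\pm\rho e_1$. This gives the required inclusions.

For the necessity we may assume that $d>0$ and $S=\{v_1,v_2\}$. By Theorem~\ref{main} and Lemma~\ref{barriers}, there is a barrier $b$ of degree $p$. Fix $c\in(0,1)$ with $c\ge e^{-d/2}$, and rescale $v_1$ so that $\mu(v_1,v_2)\le c$ and $\mu(v_2,v_1)\le c$. Write $b(s,t)$ for $b(sv_1+tv_2)$. By continuity, $b(1,-c)=b(-c,1)=0$.

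In each variable, $b$ is convex and vanishes near $-\infty$, because $-v_1,-v_2\notin K$. So $b$ is nondecreasing in each variable. As $b\not\equiv0$, this gives $b(1,1)>0$. For $0<t<1$, convexity in the second and in the first variable yields, respectively,
\[
b(1,t)\le\frac{t+c}{1+c}\,b(1,1),\qquad b(t,t)\le\frac{(1+c)t}{1+ct}\,b(1,t).
\]
Since $b(t,t)=t^pb(1,1)$, we get $t^{p-1}\le(t+c)/(1+ct)$. Both sides equal $1$ at $t=1$. Comparing their derivatives there, we find $p-1\ge(1-c)/(1+c)$. Letting $c\downarrow e^{-d/2}$ gives $p-1\ge\rho$.
\end{proof}

\begin{corollary}\label{cor}
Let $S\subset K$ contain a nonzero vector.
\begin{itemize}
\item[{\rm(i)}] Condition $({\rm c}_S)$ holds for all admissible functions if and only if $S\subset\lin K+\R_+v$ for some $v\in K$.
\item[{\rm(ii)}] For $1\le p<2$, condition $({\rm c}_K)$ holds for all $f\in\F_p$ if and only if $K$ has defect at most one.
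\item[{\rm(iii)}] If $K=E_1$ with $k\ge1$, then $p(K,E_\rho)=1+\rho$ for all $\rho\in[0,1]$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) If $S\subset\lin K$, then $|\cdot|$ is a barrier of degree one. For $v\notin\lin K$, apply Theorem~\ref{pairs} with $v_1=v_2=v$. If $S$ lies in no set $\lin K+\R_+v$, then $S\setminus\lin K$ contains two vectors at positive distance, and the same theorem applies.

(ii) The sufficiency follows from (i). If the defect is at least two, some plane meets $K$ in a pointed two-dimensional cone. The edges of this cone are at infinite distance, so Theorem~\ref{pairs} gives the necessity.

(iii) Let $e_0$ be the coordinate vector of $x_0$, let $e_1$ be a coordinate vector of $x'$, and put $v_\pm=e_0\pm\rho e_1\in E_\rho$. Then $\mu(v_+,v_-)=\mu(v_-,v_+)=(1-\rho)/(1+\rho)$, so $\tanh(d_K(v_+,v_-)/4)=\rho$. Combine Theorems~\ref{main}, \ref{slemma}, and~\ref{pairs}.
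\end{proof}

\begin{remark}\label{curved}
The positive results extend to curved constraints. Let $\Psi$ be a $C^2$-diffeomorphism near $\ox$ with $\Psi(\ox)=\ox$ and $\nabla\Psi(\ox)=I$. Suppose that $\ox$ is a local minimum of a $C^1$-smooth function $f$ on $\Psi(C)$, with $\nabla f(\ox)=y$. This covers $C^2$-smooth constraints with linearly independent active gradients. The function $f\circ\Psi$ is admissible, and it belongs to $\F_p$ if $R_f$ satisfies the corresponding bound. By the chain rule, $({\rm c}_S)$ for $f\circ\Psi$ gives, for every $\varepsilon>0$, a point $x$ arbitrarily near $\ox$ and a subhessian $A$ of $f$ at $\Psi(x)$ such that
\[
\ip{\nabla f(\ox)}{w(v)}+\ip{A\nabla\Psi(x)v}{\nabla\Psi(x)v}\ge-\varepsilon|v|^2\quad\text{for all }v\in S.
\]
Here $w(v)=\nabla^2\Psi(\ox)(v,v)$ belongs to the second-order tangent set to $\Psi(C)$ at $\ox$ in the direction $v$.
\end{remark}

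The next two examples show that the symbol $o$ in the definition of $\F_p$ cannot be replaced by $O$ for any $p\in(1,2]$. In both of them, $\ox=y=0$ and $K=C$.

\begin{example}
Let $C=\{(x_0,x_1)\mid|x_1|\le x_0\}$, $0<\rho<1$, and $v_\pm=(1,\pm\rho)$. The function $\tilde b=(\rho x_0+|x_1|)^\rho(x_0-|x_1|)$ is $C^2$-smooth for $x_0>0$, with second derivatives given by \eqref{hessian}. At each point, its second derivative vanishes in one of the directions $v_\pm$. Let $\zeta$ be a smooth function of $x/|x|$ which equals $1$ near $C$ and has support in the open half-circle $x_0>0$. Put
\[
f=\zeta\tilde b+x_1^2-\rho x_0^2-M\big[(x_1-x_0)_+^{1+\rho}+(-x_1-x_0)_+^{1+\rho}\big],\qquad f(0)=0.
\]
Then $\nabla f$ is H\"older continuous with exponent $\rho$. On the part of $C$ where $x_1^2<\rho x_0^2$, the function $\tilde b$ is at least a positive multiple of $|x|^{1+\rho}$. Hence $0$ is a local minimum of (P).

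In an open cone containing $C\setminus\{0\}$ on which $\zeta=1$, every subhessian $A$ satisfies
\[
\min\{\ip{Av_+}{v_+},\ip{Av_-}{v_-}\}\le-2\rho(1-\rho).
\]
For large $M$ the same holds at all other nonzero points. Indeed, $\nabla^2(\zeta\tilde b)=O(|x|^{\rho-1})$, while outside $C$ one of the two terms in brackets has second derivative along $v_\pm$ at least a positive multiple of $|x|^{\rho-1}$. There is no subhessian at $0$, because $f(-t,0)\le-2Mt^{1+\rho}$ for $t>0$. So $({\rm c}_S)$ fails for $S=\{v_+,v_-\}\subset E_\rho$, although $R_f(x)=O(|x|^{1+\rho})$.
\end{example}

\begin{example}
Let $C=\R^2_+$, $f(0)=0$, and
\[
f(x)=x_1x_2\log(1/|x|)+|x|\,(x_1+x_2-|x|).
\]
This $C^1$-smooth function is nonnegative on $C$ for $|x|\le1$. With $\sigma=(x_1+x_2)/|x|$, its Laplacian is $-2\sigma^2+3\sigma-2\le-7/8$. So every subhessian at a point $x\ne0$ has a diagonal entry at most $-7/16$. There is no subhessian at $0$, since $f(t,-t)/t^2\to-\infty$. Thus $({\rm c}_K)$ fails, although $K$ is Lorentzian and $R_f(x)=O(|x|^2\log(1/|x|))$.
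\end{example}

\section{Problems with a Lipschitz gradient}

Let $f$ be admissible and $C^{1,1}$-smooth. The known conditions \cite{AT,HSN,HJT} provide, for each $v\in K$, a matrix $A\in\conv\overline\nabla^2f(\ox)$ with $\ip{Av}v\ge0$ and a vector $z\in\partial^2f(\ox)(v)$ with $\ip zv\ge0$.

\medskip
\noindent{\sc Question 2:} \textit{Can $A$ be chosen independently of $v$? Can $z$ be chosen to depend linearly on $v$?}

\medskip
The counterexamples of Theorem~\ref{main} do not settle this question, because they do not control convex combinations of Hessians. We need a different construction, which rests on two lemmas.

\begin{lemma}\label{rays}
If $K$ is not Lorentzian, there are linearly independent vectors $v_1,v_2,v_3\in K$, spanning a subspace $V$, with the following property. Whenever $g:V\to\R$ is continuous, homogeneous of degree two, and positive at $v_1,v_2,v_3$, there is a quadratic form $q$ on $V$ such that $q(v_1)=q(v_2)=q(v_3)=0$ and $g+q>0$ on $(K\cap V)\setminus\{0\}$.
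\end{lemma}

\begin{proof}
The cone $K$ is the sum of $\lin K$ and a pointed cone. The latter has a compact convex base of dimension at least two which is not an ellipsoid.

Some planar section through the relative interior of this base is not an ellipse. This is classical, and we recall the reason. If all such sections were ellipses, the base would be strictly convex. A longest chord has parallel supporting hyperplanes at its ends, so its midpoint would be the center of every planar section containing the chord. The base would then be centrally symmetric, and its gauge would satisfy the parallelogram law.

Thus there is a three-dimensional subspace $V$ such that $K\cap V$ is generated by a planar convex body $D$ which is not an ellipse. Choose coordinates $(x_0,x_1,x_2)$ on $V$ in which $D\subset\{x_0=1\}$ and the ellipse of least area containing $D$ is the unit disc. Let $Z$ be the set of points of $D$ on the unit circle. By John's theorem~\cite{John}, $Z$ has at least three points. It is closed, and it is not the whole circle. Let $v_1,v_2$ be the endpoints of a component of the complement of $Z$ in the circle, and let $v_3$ be another point of $Z$. These vectors are linearly independent.

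There is a linear form $\ell_1$ which vanishes at $v_1,v_2$ and is positive on the rest of $Z$. There is also a linear form $\ell_2$ which vanishes at $v_3$ and is positive on the rest of the circle. So $g+M_1\ell_1\ell_2>0$ on $Z$ for large $M_1$. The form $x_0^2-x_1^2-x_2^2$ is nonnegative on $D$ and vanishes there exactly on $Z$. Hence
\[
q=M_1\ell_1\ell_2+M_2(x_0^2-x_1^2-x_2^2)
\]
has the required properties for large $M_2$.
\end{proof}

Define a $C^{1,1}$-smooth function on $\R^2$ in polar coordinates by
\[
h=r^2(\cos6\theta+16\cos3\theta-16).
\]
It is not a quadratic form. It equals $1$ at the unit vectors $w_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, $j=1,2,3$. Its Hessian at a nonzero point is a matrix $H(\theta)$ depending only on the angle, and
\begin{equation}\label{trace}
\tr H(\theta)=-32\cos6\theta-80\cos3\theta-64=-(8\cos3\theta+5)^2-7\le-7 .
\end{equation}

\begin{lemma}\label{linear}
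If a $2\times2$ matrix $N$ satisfies $Nw\in\partial^2h(0)(w)$ for all $w\in\R^2$, then $N=H(\theta)$ for some $\theta$.
\end{lemma}

\begin{proof}
Put $e=(\cos\theta,\sin\theta)$ and $\tau=(-\sin\theta,\cos\theta)$. Differentiating Euler's identity $H(\theta)e=\nabla h(e)$ gives $H'(\theta)e=0$. By symmetry, $H'(\theta)=a(\theta)\tau\tau^T$ with an analytic function $a$. We have $a\not\equiv0$, since $h$ is not a quadratic form.

The set $\partial^2h(0)(w)$ is the union of $\widehat\partial^2h(0)(w)$ and $\{H(\theta)w\mid\theta\in\R\}$. If $\widehat\partial^2h(0)(w)$ and $\widehat\partial^2h(0)(-w)$ are both nonempty, then the homogeneous function $\ip w{\nabla h}$ is differentiable at $0$, hence linear. In that case $H'(\theta)w\equiv0$, which forces $w=0$. Applying the hypothesis to $w$ and $-w$, we conclude that every $w\ne0$ lies in the kernel of $B(\theta)=H(\theta)-N$ for some $\theta$.

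Suppose that $B(\theta)\ne0$ for all $\theta$. Then each kernel is at most a line. So the analytic function $\det B$ has infinitely many zeros in $[0,2\pi]$ and vanishes identically. Computing its derivative in the basis $\{e,\tau\}$ gives $a(\theta)\ip{B(\theta)e}e\equiv0$. By analyticity, $\ip{Ne}e=\ip{H(\theta)e}e=2h(e)$ for all $\theta$. Thus $h$ is a quadratic form, a contradiction.
\end{proof}

We can now answer Question~2.

\begin{theorem}\label{classification}
The following assertions are equivalent.
\begin{itemize}
\item[{\rm(a)}] The critical cone $K$ is Lorentzian.
\item[{\rm(b)}] For every admissible $C^{1,1}$-smooth $f$, some $A\in\overline\nabla^2f(\ox)$ satisfies $\ip{Av}v\ge0$ for all $v\in K$.
\item[{\rm(c)}] For every admissible $C^{1,1}$-smooth $f$, some $A\in\conv\overline\nabla^2f(\ox)$ satisfies $\ip{Av}v\ge0$ for all $v\in K$.
\item[{\rm(d)}] For every admissible $C^{1,1}$-smooth $f$, there is a matrix $A$, not necessarily symmetric, such that $Av\in\partial^2f(\ox)(v)$ and $\ip{Av}v\ge0$ for all $v\in K$.
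\end{itemize}
If $C$ is polyhedral, they hold if and only if $K$ has defect at most two.
\end{theorem}

\begin{proof}
The case $K=\{0\}$ is trivial. Assume (a), and let $f$ be admissible and $C^{1,1}$-smooth. Then $f\in\F_2$, so $({\rm c}_K)$ holds by Theorem~\ref{slemma}, or by Corollary~\ref{cor}(i) if $K$ is a subspace. Lemma~\ref{jensen} gives points $x_j\to\ox$ with $\ip{\nabla^2f(x_j)v}v\ge-|v|^2/j$ for all $v\in K$. These Hessians are bounded, and any cluster point satisfies (b). Clearly, (b) implies (c). It implies (d) by \eqref{selection}.

Now suppose that $K$ is not Lorentzian, and take $v_1,v_2,v_3$ and $V$ from Lemma~\ref{rays}. Let $T:\R^n\to\R^2$ be the linear map which vanishes on $V^\perp$ and sends $v_j$ to $w_j$. Apply Lemma~\ref{rays} to the restriction of $h\circ T$ to $V$, and then Lemma~\ref{extension} with $r=2$. We obtain an admissible $C^{1,1}$-smooth function
\[
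f(\ox+x)=\ip yx+h(Tx)+\tfrac12\ip{Qx}x,
\]
where $Q$ is symmetric and $\ip{Qv_j}{v_j}=0$ for $j=1,2,3$.

The map $T$ is surjective, and $\nabla h$ is not differentiable at $0$. So every Hessian of $f$ has the form $A=Q+T^TH(\theta)T$. Since $\sum_jw_jw_j^T=\frac32I$, inequality \eqref{trace} gives
\begin{equation}\label{negative}
\sum_{j=1}^3\ip{Av_j}{v_j}=\frac32\tr H(\theta)\le-\frac{21}2 .
\end{equation}
This bound passes to limits and convex combinations. Hence (c) fails.

Finally, let a matrix $A$ satisfy $Av\in\partial^2f(\ox)(v)$ for all $v\in K$. The chain rule for a surjective linear map \cite[Exercise~10.7]{RW} gives
\[
\partial^2f(\ox)(v)=Qv+T^T\partial^2h(0)(Tv).
\]
As $T^T$ is injective and $K\cap V$ spans $V$, there is a linear map $z:V\to\R^2$ with $(A-Q)v=T^Tz(v)$, and $z(v)\in\partial^2h(0)(Tv)$ for $v\in K\cap V$. The kernel of $T$ on $V$ is spanned by $v_1+v_2+v_3\in K$, and $z$ vanishes at this vector. Hence $z(v)=NTv$ for a $2\times2$ matrix $N$. Since $T$ maps $\cone\{v_1,v_2,v_3\}$ onto $\R^2$, Lemma~\ref{linear} shows that $N=H(\theta)$ for some $\theta$. So $A$ satisfies \eqref{negative}, and (d) fails.
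\end{proof}

\begin{remark}
For polyhedral constraints, Corollary~\ref{cor} and Theorems~\ref{slemma} and~\ref{classification}, together with Lemma~\ref{jensen}, describe exactly how far condition (c2) of~\cite{AY} extends. In the form $({\rm c}_K)$, it holds for all admissible $C^1$-smooth functions if and only if the defect is at most one. It holds for all those with a calm gradient, or equivalently for all those with a Lipschitz gradient, if and only if the defect is at most two. For $C^2$-smooth functions there is no restriction.
\end{remark}

The simplest cone of defect three admits a counterexample in closed form.

\begin{example}
Let $C=\R^3_+$, $\ox=y=0$, $f(0)=0$, and
\[
f(x)=3|x|\,(x_1+x_2+x_3-|x|)+\frac{4x_1x_2x_3}{|x|}.
\]
This function is $C^{1,1}$-smooth, homogeneous of degree two, and nonnegative on $C$. On the unit sphere, its Laplacian equals $12(x_1+x_2+x_3-2x_1x_2x_3)-18$. With $t=2x_2x_3\le1$, the Cauchy--Schwarz inequality gives
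\[
\big(x_1(1-t)+x_2+x_3\big)^2\le(1+t)\big((1-t)^2+1\big)=2-t^2(1-t)\le2 .
\]
So every matrix in the generalized Hessian of $f$ at $0$ has trace at most $12\sqrt2-18<-1$. Each of them is therefore negative on some edge of the critical cone $\R^3_+$, although $0$ is a global minimum of (P).
\end{example}

\end{document}
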